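# THE MINIMAX POLICY REGRET OF A SATURATED SHARED VERIFIER UNDER HARD EXPOSURE DEADLINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In cloud–edge speculative decoding, $N$ drafting nodes with unknown yields share $K$ verification channels, and each head-of-line block must be verified within $D$ rounds of its exposure. The SDPS scheduler has an $\widetilde O(\sqrt{NKH})$ guarantee over $H$ rounds, but only against a statewise reference that cannot be executed. We determine what is achievable against the best executable schedule that meets every deadline. We assume always-backlogged nodes, equal-length rounds, independent stationary yields in $[0,1]$, $K<N<KD$, and a horizon divisible by $D$. Among non-idling schedulers that never miss a deadline, the minimax policy regret is then, up to absolute constants,

$$s\min\Big\{H,\ \sqrt{(NH/K)\log(eK/s)}\Big\},\qquad s=\min\{K-N/D,\ N-K\}.$$

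We also find the leading constant for tight deadlines. If $H\to\infty$ and then the load $\rho=N/(KD)$ tends to one, the minimax regret is $(1+o(1))(1-\rho)\sqrt{\tfrac12NKH\log\frac1{1-\rho}}$. The upper bounds rest on a reduction in which nodes inherit one another's reserved slots. Finally, we give a six-node instance on which SDPS, for every sufficiently large yield weight, has a bounded statewise gap and linear policy regret.

## 1 INTRODUCTION

Speculative decoding lets a small model draft tokens that a large model checks in parallel (Leviathan et al., 2023). When many edge drafters share one verifier, the verifier must learn which of them are productive without keeping any of them waiting too long. Anonymous (2027) models this as a top-$K$ semi-bandit with an exposure-to-completion deadline. Their Speculative Decoding Pipeline Scheduling (SDPS) algorithm serves urgent blocks first and ranks the others by an optimistic score.

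The learning guarantee of SDPS compares it with its own rule, supplied with the true yields and evaluated on the states that SDPS visits. Such a comparison cannot detect that those states are poor ones. Appendix D.3 of that paper acknowledges this and leaves policy regret unanalyzed. Its learning rate also does not depend on the deadline, although at $D=N/K$ every slot is committed and nothing is left to learn.

We therefore ask how much output a scheduler that never misses a deadline must lose to the best such scheduler with known yields. We study sustained contention, in which every node always has a block waiting.

Three difficulties arise. First, *deadlines couple the rounds*. For $N=6$, $K=2$, $D=4$, the optimum serves the best node in three rounds out of four. No fixed table of one reserved slot per node allows this for every choice of best node, so reservations must move as estimates change. Second, *mandatory service is informative*: every node is sampled at least $H/D$ times, which weakens the usual bandit lower bound. Third, *the remaining slots are adaptive*: they can be concentrated on a few candidates, so full-information lower bounds do not apply either.

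Under the assumptions of Section 3, our contributions are as follows.

- **A reduction that removes the deadline.** Ticket-Inheritance Scheduling (TIS) turns any online sequence of requested node sets, of prescribed sizes, into a schedule with no violations. Its policy regret is at most twice the unconstrained regret of the requests, however often they change.
- **The minimax rate.** We prove matching upper and lower bounds for all $K<N<KD$ and all horizons divisible by $D$, with no logarithmic gap.
- **The leading constant.** For long horizons, our bounds agree up to a factor that tends to one as $\rho\to1$, uniformly in $N$, $K$ and $D$.
- **A separation for SDPS.** On an instance with the dimensions of the SDPS testbed, and for a large enough yield weight, the statewise gap is $O(1)$ while the policy regret is at least $H/36$.

## 2 Related Work

**Bandits with service guarantees.** Li et al. (2019) impose long-run selection rates on combinatorial bandits. The closest work is Patil et al. (2020). For $K=1$, they enforce cumulative quotas at every time with a wrapper around an arbitrary learner, and they obtain $O(\sqrt{H\log H})$ gap-free regret against the best fair policy. We borrow their separation of wrapper and learner. Cumulative quotas, however, do not bound the time between services. Fang et al. (2022) penalize quota shortfalls and give gap-free bounds that match up to a logarithm. Li et al. (2015) control service regularity on average, and Shao & Fang (2024) study single-play bandits whose arms leave when neglected. We know of no earlier minimax characterization under hard inter-service deadlines.

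**Semi-bandits and additional observations.** Without deadlines, the adversarial semi-bandit rate is $\sqrt{NKH}$ for $K\le N/2$ (Audibert et al., 2014), and it scales with $N-K$ for larger $K$ (Zimmert et al., 2019). For $K=1$, our mandatory services act like free observations. Degenne et al. (2018) give nearly tight gap-dependent bounds for such observations. Cheung & Lyu (2024) and Sentenac et al. (2025) give minimax bounds for offline data, up to logarithms. Logarithmic interpolation between bandit and full feedback also occurs for feedback graphs (Eldowa et al., 2023; Chen et al., 2024). In those models the extra observations never obstruct a play, whereas here they occupy the channels. Our index is a rescaled MOSS index (Audibert & Bubeck, 2009). Our lower bound truncates a change of measure, as in Mannor & Tsitsiklis (2004) and Simchowitz et al. (2017).

## 3 System Model and Problem Formulation

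**Saturated Verification.** Each round lasts one time unit. In round $t$, the scheduler selects a set $S(t)$ of exactly $K$ of the $N$ nodes and verifies their head blocks. Every node exposes a head at the start of round 1, and it exposes the next head as soon as the previous one completes.

This is a special case of the closed loop of Anonymous (2027). Let each node keep $J_{\max}\ge2$ requests active, all initially queued, and let each request upload its next block a time in $(0,1]$ after verification. The queue length is then

$$Q_n(t)=J_{\max}-\mathbf 1\{n\in S(t-1)\}\ge1. \tag{1}$$

**Exposure Deadlines.** For a latency target $D_{\rm ref}$, put $D=\lfloor D_{\rm ref}\rfloor$. A causal, possibly randomized policy is *compliant* if, on every sample path, it serves every node in every $D$ consecutive rounds. The horizon is $H=TD$, divided into $T$ *frames* of $D$ rounds. The *phase* of a round is its position $1,\dots,D$ in its frame.

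No policy is compliant if $N>KD$, and the service counts are forced if $N=KD$ or $N=K$. We therefore assume $K<N<KD$ and define

$$F=KD-N,\qquad \rho=\frac N{KD},\qquad \Lambda=\log\frac1{1-\rho},\qquad s=\min\Big\{K-\frac ND,\ N-K\Big\}.$$

Here $F$ is the number of discretionary slots per frame. Write $F=m(D-1)+r$ with integers $m\ge0$ and $0\le r\le D-2$. Since $N>K$, we have $m\le K-1$.

**Reward and Scheduling Objective.** The $j$-th service of node $n$ yields and reveals $X_{n,j}$.

**Assumption 1** (Independent stationary yields)**.** *The variables $X_{n,j}\in[0,1]$ are independent. For each $n$ they are identically distributed, with unknown mean $\mu_n$.*

In the analysis, label the nodes so that $\mu_1\ge\dots\ge\mu_N$. Let the *surplus* $E_n$ be the number of services of node $n$ minus $T$. Compliance implies

$$0\le E_n\le(D-1)T,\qquad \textstyle\sum_nE_n=FT. \tag{2}$$

Subject to (2), $\langle E,\mu\rangle$ is maximized by $E=Ta^\star$, where

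$$a^\star=(\underbrace{D-1,\dots,D-1}_{m},\,r,\,0,\dots,0).$$

Proposition 1(iii) shows that a compliant schedule attains this vector. Hence the *policy regret* of $\pi$, its expected loss of yield relative to the best compliant policy that knows the means, equals

$$R_H(\pi)=\mathbb E\langle Ta^\star-E,\mu\rangle .$$

Let $R_H^\star$ be the infimum over compliant $\pi$ of the supremum of $R_H(\pi)$ over yield distributions. Policies may know $N,K,D,H$.

## 4 TIS Algorithm

**Overview and design rationale.** A learner requests a few nodes in each round, and these are served at once. Every other node holds a *ticket*, which reserves a channel in one phase. A newly requested node surrenders its ticket, and a node that is no longer requested takes a free one. The recipient has just been served, so any phase meets its deadline. All other reservations stay where they are.

**Tickets and Requests.** Create $K-m-1$ tickets for each phase $1,\dots,r$ and $K-m$ tickets for each later phase. There are $D(K-m)-r=N-m$ in total. One ticket for phase $D$ is *temporary*: it is valid only during phases $r+1,\dots,D$. All other tickets are always valid.

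The learner requests $q_t=m+1$ nodes in phases $1,\dots,r$ and $q_t=m$ nodes otherwise. Thus round $t$ has $N-q_t$ valid tickets, of which $K-q_t$ are for the current phase.

**Algorithm 1: TIS**

For $t=1,\dots,H$:

1. Obtain a set $B_t$ of $q_t$ nodes from the learner.
2. Each node outside $B_t$ that held a ticket in round $t-1$ keeps it, if it is still valid.
3. Give the remaining valid tickets, one each, to the remaining nodes outside $B_t$.
4. Serve $B_t$ and the holders of tickets for the current phase. Report all $K$ yields to the learner.

**Optimistic Yield Estimation.** Let $\widehat\mu_{n,j}$ be the mean of the first $j$ yields of node $n$. Set $w_{n,0}=1$ and

$$w_{n,j}=\widehat\mu_{n,j}+\gamma_j,\qquad \gamma_j=\sqrt{\frac{\log^+(J/j)}{j}},\qquad J=\frac{KH}{N-K}. \tag{3}$$

The *index learner* requests the $q_t$ nodes with the largest current index $w_n(t)$.

## 5 Theoretical Analysis

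Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

**Pathwise Reduction.** Define the unconstrained loss of a request by $G_t=\sum_{n\le q_t}\mu_n-\sum_{n\in B_t}\mu_n$.

**Proposition 1** (Deadline removal)**.** *For every request sequence:*

*(i) TIS is compliant.*

*(ii) $\langle Ta^\star-E,\mu\rangle\le2\sum_{t\le H}G_t$.*

*(iii) For any permutation $a$ of $a^\star$, and whatever happened in earlier frames, there are requests under which each node $n$ is served exactly $1+a_n$ times in the next frame.*

**Minimax Bounds.** Part (ii) gives the optimal rate, and part (iii) gives the optimal constant.

**Theorem 1** (Minimax policy regret)**.** *In the model of Section 3, for all $1\le K<N<KD$ and all $H=TD$ with $T\ge1$,*

$$R_H^\star\asymp s\min\left\{H,\ \sqrt{\frac{NH}{K}\log\frac{eK}{s}}\right\}. \tag{4}$$

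*TIS with the index learner attains the upper bound. The lower bound holds for Bernoulli yields.*

For $K\le N/2$, the square-root branch of (4) reads

$$(1-\rho)\sqrt{NKH\log\frac e{1-\rho}}.$$

If also $\rho\le1/2$, then $R_H^\star\asymp\sqrt{NKH}$. In that range, the statewise rate of SDPS can be achieved as a policy-regret rate without its logarithm, and it cannot be improved further. For tighter deadlines it can be beaten by an unbounded factor.

**Theorem 2** (Leading constant for tight deadlines)**.** *In the model of Section 3, for every fixed $1\le K<N<KD$,*

$$1-C\Lambda^{-1/3}\le\liminf_{T\to\infty}\frac{R^\star_{TD}}{F\sqrt{\Lambda T/2}}\le\limsup_{T\to\infty}\frac{R^\star_{TD}}{F\sqrt{\Lambda T/2}}\le\sqrt{1+1/\Lambda}. \tag{5}$$

Both ends of (5) tend to one as $\rho\to1$, and $F\sqrt{\Lambda T/2}=(1-\rho)\sqrt{NKH\Lambda/(2\rho)}$. This is $F$ times the classical $T$-round regret bound for $1/(1-\rho)$ experts (Cesa-Bianchi & Lugosi, 2006). The logarithm involves neither $H$ nor $N$ by itself, because discretionary slots quickly correct the few nodes whose mandatory samples overstate their yield. Proofs are in Appendices A–C.

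## 6 Exact Evaluation of SDPS

**Setup.** With unit rounds, SDPS calls a head *critical* once its waiting time $D_n(t)$ reaches $D_{\rm ref}-2$. It serves critical heads first, oldest first. It fills the remaining channels by the score

$$\alpha_Q\frac{Q_n(t)}{Q_{\rm ref}}+\alpha_W\frac{D_n(t)}{D_{\rm ref}}+V\widetilde w_n(t),\qquad \widetilde w_n(t)=\min\Big\{1,\ \widehat\mu_n+\sqrt{\tfrac{\beta\log(t+1)}{2H_n(t)}}\Big\}.$$

Here $H_n(t)$ counts earlier services, unseen nodes have index 1, and ties go to lower node numbers. The statewise reference applies this rule to the same state with $\mu_n$ in place of $\widetilde w_n(t)$. The cumulative statewise gap sums the difference in mean yield between the two selections.

Take $N=6$, $K=2$, $D_{\rm ref}=4.5$, the queues (1), and deterministic yields $(1,\frac89,\frac19,\frac19,\frac19,\frac19)$. These yields are possible at the testbed's block length of 8.

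**Proposition 2** (Bounded statewise gap, linear policy regret)**.** *On this instance, let $\alpha_Q,\alpha_W,Q_{\rm ref}>0$, $\beta>3$ and $V\ge\frac94(\alpha_Q/Q_{\rm ref}+\alpha_W)$. Then SDPS is compliant, and its cumulative statewise gap is bounded by a constant depending only on $\beta$. Its policy regret is at least $H/36$ for every $H$ divisible by 4.*

The condition covers the tuning $V=\sqrt H$ for large $H$. It also covers the reported setting $V=5$, $\alpha_Q=\alpha_W=1$ whenever $Q_{\rm ref}\ge1$. The weak nodes become critical in pairs and block both channels. The reference inherits the same blocked rounds, so it never registers the loss. The proof is in Appendix C.

## 7 Conclusion

For a saturated verifier with equal-length rounds and independent stationary yields, we determined the minimax policy regret under hard exposure deadlines, together with its leading constant for long horizons and tight deadlines. Ticket inheritance attains both. A bounded statewise gap, in contrast, is compatible with linear policy regret.

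# APPENDIX

## A Detailed Proof of Theorem 1

### A.1 Setting and Notation

Let $\Psi$ be the right side of (4). We use $N(1-\rho)=\rho F$, $KH/N=T/\rho$ and $e^\Lambda=1+N/F$ repeatedly.

If $K\le3N/4$, then $N-K\ge K/3$, so $s\asymp K(1-\rho)=F/D$. If $K>3N/4$, then $D\ge2$ gives $s=N-K$. Therefore

$$\Psi\asymp\begin{cases}F\min\{T,\sqrt{\rho(1+\Lambda)T}\},&K\le3N/4,\\ s\min\{H,\sqrt{H\log(eK/s)}\},&K>3N/4.\end{cases} \tag{A.1}$$

Every compliant policy has regret at most $sH$. Indeed, $\langle Ta^\star-E,\mu\rangle$ is at most $\sum_nTa_n^\star=(K-N/D)H$. It is also at most $\sum_n((D-1)T-E_n)=(N-K)H$. For the upper bound it thus suffices to prove the square-root branch.

**Roadmap.** Steps 1–3 bound the loss of the index learner. Step 4 proves a testing inequality for all compliant policies, and Step 5 derives the lower bound from it.

### A.2 Step 1: Concentration

The sequence $\gamma_j$ is nonincreasing, and

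$$\sum_{j\ge1}\gamma_j\le\int_0^J\sqrt{\log(J/x)/x}\,dx=\sqrt{2\pi J}. \tag{A.2}$$

Let $\Sigma_j=\sum_{i\le j}(\mu_n-X_{n,i})$. The maximal inequality of Hoeffding (1963) states that $\Pr[\max_{j\le k}\Sigma_j\ge x]\le e^{-2x^2/k}$ for $x\ge0$, and likewise for $-\Sigma_j$. Integrating the tail gives, for $b\ge0$,

$$\mathbb E(\widehat\mu_{n,j}-\mu_n-b)^+\le e^{-2jb^2}/\sqrt j. \tag{A.3}$$

Let $\xi_n=\max_{0\le j\le H}(\mu_n-w_{n,j})^+$; the term $j=0$ vanishes. For $u\in\{1,2,4,\dots\}$ and $u\le j<2u$, we have $j\gamma_j\ge\tau_u:=\sqrt{u\log^+(J/(2u))}$. The maximum over this block of $j$ is therefore at most $u^{-1}(\max_{j\le2u}\Sigma_j-\tau_u)^+$, whose expectation is at most

$$u^{-1}\int_0^\infty e^{-(\tau_u+x)^2/u}dx\le u^{-1/2}\min\{1,2u/J\}.$$

Summing over dyadic $u\le H$ gives

$$\mathbb E\xi_n\le C\min\{J^{-1/2},\ \sqrt H/J\}. \tag{A.4}$$

### A.3 Step 2: Decomposing the Request Loss

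The set $B_t$ has total index at least that of $\{1,\dots,q_t\}$. Cancelling their common members gives

$$G_t\le\sum_{n\le q_t}\xi_n+\sum_{n\in B_t,\,n>m}(w_n(t)-\mu_n)^+.$$

Let $W_1$ and $W_2$ be the expected totals over $t\le H$ of the two sums. By Proposition 1(ii), the regret is at most $2(W_1+W_2)$.

Two counting facts will be used. Each frame contains $mD+r\le2F$ requests. A requested node is served, so each index $w_{n,j}$ appears in $W_2$ at most once.

### A.4 Step 3: The Three Regimes

**Step 3a: $K>3N/4$.** Here $J=KH/s$. Since $q_t\le K$, (A.4) gives $W_1\le Cs\sqrt H$. Also $N-m<N-\frac F{D-1}+1=\frac{sD}{D-1}+1$, so $N-m\le2s$. For $j\le H$,

$$\gamma_j\le\sqrt{\log(K/s)/j}+\sqrt{\log(H/j)/j}.$$

Using (A.3) with $b=0$, and (A.2) with $H$ in place of $J$,

$$W_2\le2s\Big(1+\sum_{j\le H}(\gamma_j+j^{-1/2})\Big)\le Cs\sqrt{H\log(eK/s)}.$$

In the two remaining regimes $K\le3N/4$, so $T/\rho\le J\le4T/\rho$. Then (A.4) gives $W_1\le CFT/\sqrt J\le CF\sqrt{\rho T}$.

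**Step 3b: $\rho\le1/2$.** Charge $b=J^{-1/2}$ to each request, and bound the excess by (A.2) and (A.3):

$$W_2\le\frac{2FT}{\sqrt J}+N\Big(1+\sum_j\gamma_j+\sum_j\frac{e^{-2j/J}}{\sqrt j}\Big)\le2F\sqrt{\rho T}+CN\sqrt J.$$

Since $N\le2\rho F$, this is at most $CF\sqrt{\rho T}$.

**Step 3c: $\rho>1/2$.** The first frame contributes at most $2F(1+\gamma_1)$. In frame $i+1$, where $1\le i<T$, compliance guarantees that each node has $j\ge i$ samples. Hence

$$(w_{n,j}-\mu_n)^+\le\gamma_i+\sqrt{\frac\Lambda{2i}}+\Big(\widehat\mu_{n,j}-\mu_n-\sqrt{\frac{\Lambda}{2\min\{j,T\}}}\Big)^+.$$

Sum the first two terms over requests and the last over pairs $(n,j)$. By (A.2) and (A.3),

$$W_2\le2F\big(1+\gamma_1+\sqrt{2\pi J}+\sqrt{2\Lambda T}\big)+N\sum_{j\ge1}\frac{e^{-\Lambda\max\{1,j/T\}}}{\sqrt j}.$$

Splitting at $j=T$ bounds the last sum by $e^{-\Lambda}(2+1/\Lambda)\sqrt T$. We have $Ne^{-\Lambda}=\rho F$, $\Lambda>\log2$ and $J\le8T$. Thus $W_2\le CF\sqrt{\rho(1+\Lambda)T}$. By (A.1), the upper bound holds in all three regimes.

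### A.5 Step 4: A Truncated Testing Inequality

Fix a compliant policy, a sign $\sigma\in\{+1,-1\}$, a size $g$ and $\epsilon\in(0,1/2]$. For a set $\mathcal G$ of nodes, *instance $\mathcal G$* has Bernoulli yields with mean $\frac12+\sigma\epsilon$ on $\mathcal G$ and mean $\frac12$ elsewhere. The nodes are no longer sorted.

Put $Y_n=E_n$ if $\sigma=+1$, and $Y_n=(D-1)T-E_n$ if $\sigma=-1$. The total $Y=\sum_nY_n$ equals $FT$ or $(N-K)H$, respectively. Moreover $0\le Y_n\le M:=\min\{Y,(D-1)T\}$. Maximizing over (2) shows that, for $|\mathcal G|=g$, the regret on instance $\mathcal G$ equals

$$\epsilon\Big(\min\{gM,Y\}-\mathbb E\sum_{n\in\mathcal G}Y_n\Big).$$

Draw a uniform set $\mathcal G_0$ of size $g-1$ and then a uniform node $n\notin\mathcal G_0$. Let $\mathbb E_0$ and $\mathbb E_1$ refer to running the policy on instances $\mathcal G_0$ and $\mathcal G_0\cup\{n\}$, respectively. For $0<h\le M$, put $Z=\min\{1,Y_n/h\}$, so that $Y_n\le MZ$. Averaging over instances gives

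$$\sup R_H\ge\epsilon\big(\min\{gM,Y\}-gM\,\mathbb E_1Z\big). \tag{A.5}$$

Under $\mathbb E_0$, the node $n$ is independent of the run given $\mathcal G_0$. Therefore

$$\mathbb E_0Z\le p:=\frac{Y}{(N-g+1)h}.$$

Set $j=H$ if $\sigma=-1$, and $j=T+\lceil h\rceil-1$ if $\sigma=+1$. Then $Z$ is determined by $n$, the policy's random seed, the yields of the other nodes, and the first $j$ yields of $n$. For $\sigma=+1$, the reason is that a $(j+1)$-st selection of $n$ already forces $Z=1$. Consequently

$$\mathbb E_1Z=\mathbb E_0[\mathcal LZ],\qquad \mathcal L=\prod_{i\le j}\big(1+2\sigma\epsilon(2X_{n,i}-1)\big). \tag{A.6}$$

Since $\mathbb E_0\mathcal L^2=(1+4\epsilon^2)^j$ and $Z^2\le Z$, Cauchy–Schwarz gives $\mathbb E_1Z\le e^{2j\epsilon^2}\sqrt p$.

Suppose now that $p\le6/7$ and $Y/6\le gM\le Y$. Choose $\epsilon^2=\min\{1/4,\log(1/p)/(8j)\}$. Then $\mathbb E_1Z\le p^{1/4}\le(6/7)^{1/4}$, and (A.5) becomes

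$$\sup R_H\ge cY\min\Big\{1,\sqrt{\log(1/p)/j}\Big\}. \tag{A.7}$$

### A.6 Step 5: Choosing the Instances

**Step 5a: $K>3N/4$.** Take $\sigma=-1$, $g=s$ and $h=M=(D-1)T\ge H/2$. Then $Y=sH$ and $Y/2\le gM\le Y$. Also $p\le2s/K\le2/3$, so $\log(1/p)\ge c\log(eK/s)$. With $j=H$, (A.7) is at least $c\Psi$.

**Step 5b: $K\le3N/4$.** Take $\sigma=+1$ and let $u=Y/M=\max\{1,F/(D-1)\}\in[1,K]$. Choose

$$g=\lceil u/6\rceil,\qquad h=\min\{M,2T/\rho\}\ge T.$$

Then $Y/6\le gM\le Y$ and $N-g+1\ge7N/8$. Since $\rho F\le N$,

$$p\le\frac8{7N}\max\{u,\rho F/2\}\le\frac67 .$$

The bound $h\ge T$ also gives $p\le8F/(7N)$. Together these imply $e^\Lambda=1+N/F\le2/p$, and hence $\log(1/p)\ge c(1+\Lambda)$. Finally, $j\le3T/\rho$. Thus (A.7) is at least $cF\min\{T,\sqrt{\rho(1+\Lambda)T}\}$, and (A.1) completes the proof. ■

## B Proof of Theorem 2

### B.1 Lower Bound

By taking $C\ge2$, we may assume $\Lambda>8$. Then $\rho>2/3$, so $K=N/(\rho D)\le3N/4$. Put $\delta=\Lambda^{-1/3}<1/2$. For large $T$, apply (A.5) and (A.6) with

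$$\sigma=+1,\qquad g=\lceil Y/M\rceil\le K,\qquad h=\delta T,\qquad \epsilon^2=\frac{(1-2\delta)\Lambda}{2(1+\delta)T}.$$

We have $Y\le gM\le2Y$ and $p\le4F/(N\delta)\le6e^{-\Lambda}/\delta$.

Under $\mathbb E_1$, the variable $\log\mathcal L$ is a sum of $j\sim(1+\delta)T$ independent terms. Each has mean $(2+o(1))\epsilon^2$ and variance $(4+o(1))\epsilon^2$. Its mean therefore tends to $(1-2\delta)\Lambda$ and its variance to $2(1-2\delta)\Lambda$. By (A.6) and Chebyshev's inequality,

$$\mathbb E_1Z\le e^{(1-\delta)\Lambda}p+{\Pr}_1[\log\mathcal L>(1-\delta)\Lambda]\le\frac{6e^{-\delta\Lambda}}\delta+\frac2{\delta^2\Lambda}+o(1)\le C\delta+o(1).$$

By (A.5), $R_H^\star\ge\epsilon FT(1-C\delta-o(1))$. Substituting $\epsilon$ proves the left inequality of (5).

### B.2 Upper Bound

**Step 1: the learner.** Let $\mathcal A=\{a\in\{0,\dots,D-1\}^N:\sum_na_n=F\}$. Then

$$\log|\mathcal A|\le\log\binom{N+F}F\le F(1+\Lambda).$$

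A vertex of the polytope $\{y\in[0,D-1]^N:\sum_ny_n=F\}$ has at most one coordinate strictly between its bounds. The vertices are therefore the permutations of $a^\star$.

Group the frames into $I=\lfloor T/\ell\rfloor$ epochs of $\ell=\lceil T^{1/4}\rceil$ frames, and set $\eta=\ell\sqrt{8(1+\Lambda)/T}$. In epoch $i$, form the exponential weights

$$P_i(a)\propto\exp\Big(\eta\sum_{k<i}\langle a,\widehat x_k\rangle\Big),\qquad a\in\mathcal A,$$

and let $y_i$ be their mean. Draw $\ell$ independent vertices from a distribution with mean $y_i$, and execute one per frame using Proposition 1(iii). Let $\widehat x_i\in[0,1]^N$ list the average yields of the nodes in this epoch. In leftover frames, execute any vertex. With $\Delta_i=\langle a^\star-y_i,\mu\rangle$, the regret is at most $\ell\sum_i\mathbb E\Delta_i+\ell F$.

In Steps 2 and 3, condition on the history before epoch $i$ and drop the subscript $i$.

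**Step 2: variance of the weights.** We claim that

$$\operatorname{Var}_P(a_n)\le y_n(1+y_n). \tag{B.1}$$

Call a finite nonnegative sequence *log-concave* if its support is an interval on which its logarithm is concave. Convolution preserves this property (Hoggar, 1974).

Write $P(a)\propto\prod_nz_n^{a_n}$ with $z_n>0$. For $0\le k\le D-1$, we have $P(a_n=k)\propto z_n^kf(F-k)$, where $f$ is the convolution of the sequences $(1,z_{n'},\dots,z_{n'}^{D-1})$ over $n'\ne n$. So the law of $a_n$ is log-concave. Its tail $\phi(k)=P(a_n\ge k)=\sum_{v=0}^{D-1}P(a_n=k+v)$ is again a convolution, and is thus log-concave on $k\ge0$.

Since $\phi(0)=1$, it follows that $\phi(k+k')\le\phi(k)\phi(k')$. This is the "new better than used" property of Barlow & Proschan (1975). Summing it over $k,k'\ge1$ gives $\mathbb E_P[a_n(a_n-1)/2]\le y_n^2$, which is (B.1).

**Step 3: variance of the estimates.** Node $n$ is served $k_n\ge\ell$ times in the epoch. This count has mean $\bar k=\ell(1+y_n)$ and variance at most $\ell Dy_n$. The identity

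$$\frac1k=\frac1{\bar k}-\frac{k-\bar k}{\bar k^2}+\frac{(k-\bar k)^2}{\bar k^2k}$$

gives $\mathbb E[1/k_n]\le(1+D/\ell)/(\ell(1+y_n))$.

The counts are fixed before any yield of the epoch is observed. Given the counts, the errors $\widehat x_n-\mu_n$ are therefore independent and centered, with variances at most $1/(4k_n)$. Also $0\le\langle a^\star-a,\mu\rangle\le F$ on $\mathcal A$, so $\operatorname{Var}_P\langle a,\mu\rangle\le F\Delta$. Combining these facts with (B.1),

$$\mathbb E\operatorname{Var}_P\langle a,\widehat x\rangle=\operatorname{Var}_P\langle a,\mu\rangle+\sum_n\operatorname{Var}_P(a_n)\,\mathbb E(\widehat x_n-\mu_n)^2\le F\Delta+\frac{F(1+D/\ell)}{4\ell}. \tag{B.2}$$

The extra samples of a favored node have cancelled the factor $1+y_n$ in (B.1).

**Step 4: telescoping.** Let $\Phi_i=\eta^{-1}\log\sum_{a\in\mathcal A}\exp(\eta\sum_{k\le i}\langle a,\widehat x_k\rangle)$. From $e^z\le1+z+z^2e^{|z|}/2$ and $|\langle a-y_i,\widehat x_i\rangle|\le F$,

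$$\Phi_i-\Phi_{i-1}\le\langle y_i,\widehat x_i\rangle+\tfrac\eta2e^{\eta F}\operatorname{Var}_{P_i}\langle a,\widehat x_i\rangle.$$

We have $\Phi_0\le F(1+\Lambda)/\eta$ and $\mathbb E\Phi_I\ge I\langle a^\star,\mu\rangle$. Sum over $i$, apply (B.2), and multiply by $\ell$:

$$\Big(1-\tfrac{\eta F}2e^{\eta F}\Big)\,\ell\sum_i\mathbb E\Delta_i\le\frac{\ell F(1+\Lambda)}\eta+\frac{\eta e^{\eta F}FT(1+D/\ell)}{8\ell}.$$

As $T\to\infty$, we have $\eta\to0$, $D/\ell\to0$ and $\ell=o(\sqrt T)$. Each term on the right is $(1+o(1))F\sqrt{(1+\Lambda)T/8}$. The regret is thus at most $(1+o(1))F\sqrt{(1+\Lambda)T/2}$, uniformly over yield distributions. ■

## C Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Each round serves $q_t+(K-q_t)=K$ distinct nodes.

(i) Suppose a node is unserved for $D$ consecutive rounds. It is not requested in those rounds, so it holds a ticket in each of them. A ticket loses validity only immediately after a phase-$D$ round in which its holder is served. The node therefore holds the same ticket throughout. That ticket's phase occurs among the $D$ rounds, a contradiction.

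(ii) Let $\theta=\mu_{m+1}$, and let $b_n$ be the number of rounds in which $n$ is requested. Subtracting $\theta$ from all means changes neither side of the claim, so

$$\langle Ta^\star-E,\mu\rangle=\sum_{n\le m}(\mu_n-\theta)(H-T-E_n)+\sum_{n>m+1}(\theta-\mu_n)E_n,$$

$$\sum_tG_t=\sum_{n\le m}(\mu_n-\theta)(H-b_n)+\sum_{n>m+1}(\theta-\mu_n)b_n.$$

Requested nodes are served, so $T+E_n\ge b_n$. It remains to show that $E_n\le2b_n$.

Consider a frame in which $n$ is requested $b$ times. The other rounds form at most $b+1$ intervals. No ticket loses validity inside a frame, so $n$ holds a single ticket during each interval and is served at most once in it. Thus $n$ is served at most $2b+1$ times in the frame. Summing over frames gives $E_n\le2b_n$.

(iii) Request the $m$ nodes with $a_n=D-1$ in every phase. If $r>0$, also request the node with $a_n=r$ in phases $1,\dots,r$. The former nodes are served $D$ times. A node with $a_n=0$ holds one ticket for the whole frame and is served exactly once. Since there are $KD$ services in all, the remaining node, if any, is served $1+r$ times. ■

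**Proof of Proposition 2.** Here $D=4$, $F=2$ and $a^\star=(2,0,0,0,0,0)$. A head is critical exactly when it has waited at least 3 rounds.

*Step 1: nodes stay paired.* We show by induction that every dispatch is one of $\{1,2\}$, $\{3,4\}$, $\{5,6\}$, and that no waiting time exceeds 3. An unseen node has the largest possible queue and index, and it has waited strictly longer than any served node. So rounds 1–3 serve the three pairs in order.

Let $t\ge4$. By induction, partners have equal queues, waiting times and counts, while different pairs have different waiting times. Also

$$H_n(t)\ge\max\{1,\lfloor(t-1)/4\rfloor\}\ge(t-1)/7. \tag{C.1}$$

At most one pair is critical, and if there is one, it is served. Suppose that no pair is critical.

If $\widetilde w_2(t)=1$, then partners have equal scores, and the tie-breaking rule selects a pair.

If $\widetilde w_2(t)<1$, then the bonus of node 2 is below $1/9$. By (C.1) and $H_2(t)\le t-1$, every bonus is below $\sqrt7/9$. Nodes 3–6 thus have indices below $4/9$, while nodes 1 and 2 have indices at least $8/9$. The queue and waiting terms of two nodes differ by at most $\alpha_Q/Q_{\rm ref}+\alpha_W\le4V/9$. Hence $\{1,2\}$ is served. This completes the induction and proves compliance.

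*Step 2: policy regret.* Pairing gives $E_1=E_2$. Since $\sum_nE_n=2T$, we get $\langle E,\mu\rangle\le17T/9$. The optimum is $\langle Ta^\star,\mu\rangle=2T$, so the regret is at least $T/9=H/36$.

*Step 3: statewise gap.* By (C.1), $\widetilde w_2(t)<1$ for all $t\ge t_0$, where $t_0$ depends only on $\beta$. From then on, both SDPS and the reference select the critical pair if there is one, and $\{1,2\}$ otherwise. The cumulative gap is at most $2t_0$. ■

## D Discussion of the Assumptions

**Range of the yields.** At block length $L$, the yields of Anonymous (2027) lie in $\{1,\dots,L+1\}/(L+1)$. The map $x\mapsto(1+Lx)/(L+1)$ sends our Bernoulli instances into that set, and its inverse sends that set into $[0,1]$. Both theorems therefore hold for those yields, with the regret multiplied by $L/(L+1)$.

**What is not covered.** The lower bounds and Proposition 2 apply to any model that contains the saturated instances used here. The upper bounds require saturation, equal-length rounds and stationary yields. We make no claim about policy regret when queues can empty, cycle durations vary or yields drift. The leading constant is determined only in the limit $\rho\to1$.
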